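\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\assn}[1]{\medskip\noindent\textbf{Assumption #1.}\ }
\renewcommand{\labelenumi}{\upshape(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wkc}{\rightsquigarrow}
\newcommand{\inprob}{\overset{p}{\to}}
\newcommand{\nl}{\lfloor n\lambda\rfloor}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jsr}{\rho_{\mathrm{JSR}}}
\newcommand{\avg}[1]{\langle #1\rangle_n}

\title{A Short Proof of the Law of Large Numbers\\ for a Cointegrated Nonlinear SVAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duffy and Jiao (2026) proved a law of large numbers for stable
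autoregressions whose coefficients switch with the sign of a stochastically
trending series. We give a short proof, based on one pathwise inequality and
two applications of a weighted form of the ergodic theorem. It needs no
truncation, martingale approximation or iterated limit, and it allows the
innovations of the autoregression to be merely stationary and ergodic. We also
shorten the passage from this result to the limiting distribution of their test
for the number of common trends.
\end{abstract}

\section{Introduction}

Inference in a linear cointegrated VAR rests on two limit theorems: a functional
central limit theorem for the levels of the series, and a law of large numbers
(LLN) for their differences and equilibrium errors (Johansen, 1995). The second
is routine, since those processes have stationary versions. This is no longer so
in the censored and kinked structural VAR (CKSVAR) of Mavroeidis (2021), in which
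the coefficients depend on the sign of one of the variables, $y_t$. Duffy,
Mavroeidis and Wycherley (2025; hereafter DMW) obtained the functional limit of
the levels in that model. When $y_t$ has a stochastic trend, however, the
short-memory components follow a recursion
\begin{equation}\label{eq:w}
w_t=c_t+A_tw_{t-1}+B_tv_t,\qquad t\ge1,
\end{equation}
whose coefficients switch with the sign of $y_t$, and they are in general not
stationary.

The LLN for \eqref{eq:w} is the main theorem of Duffy and Jiao (2026; hereafter
DJ), who used it to justify a modified Breitung (2002) test of cointegrating
rank. Their proof, the only one of which we are aware, has five steps. It
truncates the function being averaged, lags the trending variable and keeps it
away from the threshold, replaces $w_t$ by a finite moving average, and splits
what remains into martingales. Two truncation levels, a lag and a margin around
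the threshold must then be sent to their limits. The argument also draws on
moment bounds for $w_t$ and $\Delta y_t$, a separate lemma on occupation times,
and a reduction to a canonical form of the model.

Here we show that none of these devices is needed for the LLN. The distance from
$w_t$ to the stationary solution of the current regime contracts at every date at
which $y_t$ keeps its sign. Its average is therefore controlled by a weighted
count of sign changes. A single lemma, on averages of an ergodic sequence against
a weakly convergent process, shows that this count is negligible, and the same
lemma evaluates the limit. The whole proof consists of Appendix~\ref{app:lln} and
the proof of Lemma~\ref{lem:erg}. Like DJ, we start from the functional limit
theorem of DMW, which concerns only the levels. No result of DJ is used.

Several of the ingredients are due to others. The idea of comparing $w_t$ with
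two stationary linear processes is DJ's `dual linear process' approximation.
Lemma~\ref{lem:erg} is of a familiar kind: see Hansen (1992, Thm.~3.3), Caner and
Hansen (2001) and, for a recent general version, Wang (2026, Rem.~2.3 and
Lem.~4.2). We prove the form we need by a textbook change of variables. The
representations \eqref{eq:Y} and \eqref{eq:state}, which we rederive, are from
DMW, and the eigenvalue argument in Appendix~\ref{app:test} is Breitung's, as
adapted by DJ. Our contribution is the pathwise treatment of the approximation
error, together with a direct construction of the transformation that makes the
test statistic pivotal.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the
LLN and the asymptotics of the test, which are Theorems~3.1 and~3.2 both here and
in DJ. Section~\ref{sec:conc} concludes, and the proofs are in the appendices.

\medskip\noindent\emph{Notation.} We write $[a]_+=\max\{a,0\}$,
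$[a]_-=\min\{a,0\}$, $\one^+(a)=\one\{a\ge0\}$ and $\one^-(a)=\one\{a<0\}$. A
statement containing $\pm$ is made for each sign. The $i$th unit vector is $e_i$,
the Euclidean norm is $\|\cdot\|$, and $C$ is a constant that may change from
line to line. Weak convergence, $\wkc$, of processes indexed by $\lambda$ takes
place in $D[0,1]$ with the uniform topology.

\section{Model: the censored and kinked SVAR}\label{sec:model}

The assumptions of this section are those of DJ. The proof of the LLN uses them
only through \eqref{eq:fclt} and \eqref{eq:null}.

\subsection{Framework}

Let $z_t=(y_t,x_t^\top)^\top\in\R^p$ with $y_t$ scalar, and put
$z_t^*=([y_t]_+,[y_t]_-,x_t^\top)^\top$. Then $z_t^*=S(y_t)z_t$, where
$S(y)=S^+\one^+(y)+S^-\one^-(y)$, and $S^+$ and $S^-$ are obtained from $I_{p+1}$
by deleting its second and first columns respectively. The model is
\begin{equation}\label{eq:model}
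\Phi_0z_t^*=c+\sum_{i=1}^k\Phi_iz_{t-i}^*+u_t,\qquad
\Phi_0=\begin{bmatrix}\phi_{yy}^+&\phi_{yy}^-&\phi_{yx}^\top\\
\phi_{xy}^+&\phi_{xy}^-&\Phi_{xx}\end{bmatrix}.
\end{equation}
Set $\Phi(\zeta)=\Phi_0-\sum_{i=1}^k\Phi_i\zeta^i$,
$\Pi=-\Phi(1)=[\pi^+,\pi^-,\Pi^x]$, $\Gamma_i=-\sum_{j>i}\Phi_j$ and
$\Gamma=\Phi_0-\sum_{i=1}^{k-1}\Gamma_i$. In error correction form,
\begin{equation}\label{eq:vecm}
\Phi_0\Delta z_t^*=c+\Pi z_{t-1}^*+\sum_{i=1}^{k-1}\Gamma_i\Delta z_{t-i}^*+u_t.
\end{equation}

\assn{DGP} Equation \eqref{eq:model} holds for $t\ge1$, from possibly random
initial values. The determinants of $\Phi_0S^\pm$ have the same nonzero sign,
$\Phi_{xx}$ is invertible, and
$\bar\phi^\pm:=\phi_{yy}^\pm-\phi_{yx}^\top\Phi_{xx}^{-1}\phi_{xy}^\pm>0$. The
$\{u_t\}_{t\in\mathbb Z}$ are i.i.d., each independent of the past of the system,
with mean zero, positive definite variance $\Sigma_u$, and a finite moment of
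order $2+\delta_u$ for some $\delta_u>0$.

\subsection{Canonical form}

Define
\[
P^{-1}=\begin{bmatrix}\bar\phi^+&0&0\\0&\bar\phi^-&0\\
\phi_{xy}^+&\phi_{xy}^-&\Phi_{xx}\end{bmatrix},\qquad
Q=\begin{bmatrix}1&-\phi_{yx}^\top\Phi_{xx}^{-1}\\0&I_{p-1}\end{bmatrix}.
\]
The canonical variables are
$\tilde z_t=(\tilde y_t,\tilde x_t^\top)^\top=Q\Phi_0z_t^*$. Since
$\tilde y_t=\bar\phi^+[y_t]_++\bar\phi^-[y_t]_-$ has the sign of $y_t$, we have
$\tilde z_t^*:=S(\tilde y_t)\tilde z_t=P^{-1}z_t^*$.

\subsection{The cointegrated CKSVAR}

\assn{CVAR} $\det[\Phi(\zeta)S^\pm]$ has $q^\pm\in\{1,\dots,p\}$ roots equal to
one, its remaining roots lie outside the unit circle, and $\Pi S^\pm$ has rank
$r^\pm=p-q^\pm$.

\medskip
We consider DMW's case~(ii), in which $r^+=r^-=\operatorname{rk}\Pi^x=:r$, so
that there are $q=p-r$ common trends. Then $\pi^\pm=\Pi^x\theta^\pm$ for some
$\theta^\pm$, and $\Pi^x=\alpha\beta_x^\top$, where $\alpha$ and $\beta_x$ have
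full column rank $r$. Hence $\Pi=\alpha\beta^{*\top}$ for
$\beta^{*\top}=\beta_x^\top[\theta^+,\theta^-,I_{p-1}]$. The equilibrium errors
are $\xi_t=\beta^{*\top}z_t^*$. Let the columns of $\alpha_\perp$ and
$\beta_{x,\perp}$ be bases for the orthogonal complements of the column spaces of
$\alpha$ and $\beta_x$, and put
\[
\beta_\perp^\pm=\begin{bmatrix}1&0\\-\theta^\pm&\beta_{x,\perp}\end{bmatrix},
\qquad K^\pm=\alpha_\perp^\top\Gamma S^\pm\beta_\perp^\pm,\qquad
H^\pm=\beta_\perp^\pm(K^\pm)^{-1}\alpha_\perp^\top .
\]
The matrices $H^\pm$, which DJ denote by $P_{\beta_\perp}(\pm1)$, do not depend
on the choice of $\alpha_\perp$. Let $H(y)=H^+\one^+(y)+H^-\one^-(y)$.

To state the stability condition, let $\tilde\alpha=Q\alpha$,
$\tilde\beta^*=P^\top\beta^*$ and $\tilde\Gamma_i=Q\Gamma_iP$. For
$S\in\R^{(p+1)\times p}$, define matrices $A(S)$ and $B(S)$ by their action on
$a=(a_0,\dots,a_{k-1})\in\R^r\times(\R^{p+1})^{k-1}$ and $u\in\R^p$:
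\begin{equation}\label{eq:AB}
A(S)a+B(S)u=(a_0+\tilde\beta^{*\top}S\varepsilon,\;S\varepsilon,\;a_1,\dots,a_{k-2}),
\qquad\varepsilon=\tilde\alpha a_0+\sum_{i=1}^{k-1}\tilde\Gamma_ia_i+Qu,
\end{equation}
where only the first block is present if $k=1$. Both are affine in $S$, and
$A(S^\pm)$ are DJ's matrices
$I+\tilde{\boldsymbol\beta}(\pm1)^\top\tilde{\boldsymbol\alpha}$.

For a bounded set $\mathcal A$ of square matrices, the joint spectral radius is
$\jsr(\mathcal A)=\limsup_{t}\sup\rho(A_1\cdots A_t)^{1/t}$, where $\rho$ is the
spectral radius and the supremum is over $A_1,\dots,A_t\in\mathcal A$. By Rota
and Strang (1960) and Berger and Wang (1992), $\jsr(\mathcal A)<1$ if and only if
there are a norm $|\cdot|$ and a $\gamma\in(0,1)$ with
\begin{equation}\label{eq:norm}
|Aw|\le\gamma|w|\qquad\text{for all }A\in\mathcal A\text{ and all }w.
\end{equation}

\assn{CO(ii)}
\begin{enumerate}
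\item $r^+=r^-=\operatorname{rk}\Pi^x=r\le p-1$.
\item $\jsr(\{A(S^+),A(S^-)\})<1$.
\item $\det K^+$ and $\det K^-$ have the same nonzero sign.
\item $\xi_t$ and $\Delta z_t$ have uniformly bounded moments of order
$2+\delta_u$ for $-k<t\le0$. Moreover $n^{-1/2}z_0\inprob\mathcal Z_0$, a
nonrandom vector with first entry $\mathcal Y_0$, such that
$\beta^{*\top}S(\mathcal Y_0)\mathcal Z_0=0$.
\end{enumerate}

\assn{DET} $c$ lies in the column space of $\alpha$.

\assn{DET$'$} $e_1^\top H^+c=0$.

\medskip
Let $z_t^d=z_t-tH^+c$. Under DET$'$ its first entry is $y_t$. Under DET, which
implies DET$'$, we have $z_t^d=z_t$. Put $U_n(\lambda)=n^{-1/2}\sum_{t=1}^{\nl}u_t$
and $Z_n(\lambda)=n^{-1/2}z^d_{\nl}$. The following is the only property of the
CKSVAR that we import.\footnote{The result under DET$'$ reduces to that under
DET. Indeed, by \eqref{eq:vecm}, $z_t^d$ follows the same model with intercept
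$c-\Gamma S^+H^+c$, which is annihilated by $\alpha_\perp^\top$.}

\begin{prop}[DMW, Theorems 4.2 and 4.4]
Under DGP, CVAR, CO(ii) and DET$'$,
\begin{equation}\label{eq:fclt}
(U_n,Z_n)\wkc(U,Z),\qquad Z(\lambda)=H[Y(\lambda)]U_0(\lambda),
\end{equation}
where $U$ is a Brownian motion with variance $\Sigma_u$,
$U_0=\Gamma S(\mathcal Y_0)\mathcal Z_0+U$, and $Y=e_1^\top Z$.
\end{prop}

The matrices $K^+$ and $K^-$ differ only in their first column. By Cramer's rule,
$e_1^\top H^-=h\vartheta^\top$, where $\vartheta^\top=e_1^\top H^+\ne0$ and
$h=\det K^+/\det K^->0$. Thus $Y$ has the sign of $\vartheta^\top U_0$, and
\begin{equation}\label{eq:Y}
Y=[\vartheta^\top U_0]_++h[\vartheta^\top U_0]_- .
\end{equation}
If $\vartheta^\top u=0$, the solution of $K^+a=\alpha_\perp^\top u$ has first
entry zero and so also solves $K^-a=\alpha_\perp^\top u$, whence $H^+u=H^-u$. It
follows that $Z$ is a continuous function of $U_0$. Since $Y(s)\ne0$ a.s.\ for
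each $s>0$, Fubini's theorem shows that, almost surely,
\begin{equation}\label{eq:null}
Z\text{ is continuous, and }Y(s)\ne0\text{ for almost every }s\in[0,1].
\end{equation}

\section{The LLN and the modified Breitung test}\label{sec:results}

\subsection{Fundamental ideas}

Suppose that the coefficients in \eqref{eq:w} equal $(A^+,B^+,c^+)$ while $y_t$
remains positive, and $(A^-,B^-,c^-)$ while it remains negative. Each regime has
a stationary solution
\begin{equation}\label{eq:wpm}
w_t^\pm=\sum_{\ell=0}^\infty(A^\pm)^\ell(c^\pm+B^\pm v_{t-\ell}).
\end{equation}
Let $w_t^\circ=w_t^+\one^+(y_t)+w_t^-\one^-(y_t)$ be the one selected by the
current sign of $y_t$. This process satisfies \eqref{eq:w} \emph{exactly}, except
at dates when $y_{t-1}y_t\le0$. In the norm \eqref{eq:norm}, therefore,
\[
|w_t-w_t^\circ|\le\gamma|w_{t-1}-w_{t-1}^\circ|+CM_t\one\{y_{t-1}y_t\le0\}
\]
for a stationary sequence $M_t$. Summing over $t$ bounds the average error by the
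average of the last term, however the sign changes are spaced.

Two kinds of average remain: that of the last term, and that of a function of
$w_t^\pm$ over the dates spent in one regime. In each, an ergodic sequence
multiplies a function of a weakly convergent process. Such an average is a
Stieltjes integral against the partial sums of the ergodic sequence. These have a
nonrandom limit, so the continuous mapping theorem applies whatever the
dependence between the two factors.

\subsection{LLN for regime-switching processes}

Because CO(ii) allows $z_0$ to depend on $n$, we allow the same of $w_0$ and of
the coefficients in \eqref{eq:w}.

\begin{thm}\label{thm:lln}
Let DGP, CVAR, CO(ii) and DET$'$ hold. Let $\{v_t\}_{t\in\mathbb Z}$ be
stationary and ergodic, and let $w_t\in\R^{d_w}$ satisfy \eqref{eq:w}. Assume
that, for some $m\ge1$:
\begin{enumerate}
\item the random coefficients $A_t$, $B_t$ and $c_t$ take values in fixed bounded
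sets $\mathcal A$, $\mathcal B$ and $\mathcal C$, with $\jsr(\mathcal A)<1$;
\item there are $(A^\pm,B^\pm,c^\pm)\in\mathcal A\times\mathcal B\times\mathcal C$
such that $(A_t,B_t,c_t)$ equals $(A^+,B^+,c^+)$ if $y_{t-1},y_t>0$, and equals
$(A^-,B^-,c^-)$ if $y_{t-1},y_t<0$;
\item $w_0=O_p(1)$ and $\E\|v_0\|^m<\infty$;
\item $g:\R^{d_w}\to\R^{d_g}$ satisfies, for all $w$ and $w'$,
\[
\|g(w)-g(w')\|\le C(1+\|w\|^{m-1}+\|w'\|^{m-1})\|w-w'\|.
\]
\end{enumerate}
Then $\E\|g(w_0^\pm)\|<\infty$, and
\begin{align}
\frac1n\sum_{t=1}^{\nl}g(w_t)\one^\pm(y_t)
&\wkc[\E g(w_0^\pm)]\int_0^\lambda\one^\pm[Y(s)]\dd s,\label{eq:lln1}\\
\frac1{n^{3/2}}\sum_{t=1}^{\nl}[g(w_t)\otimes z_t^d]\one^\pm(y_t)
&\wkc[\E g(w_0^\pm)]\otimes\int_0^\lambda Z(s)\one^\pm[Y(s)]\dd s,\label{eq:lln2}
\end{align}
jointly for both signs, and jointly with \eqref{eq:fclt}.
\end{thm}

DJ assume that $v_t$ is i.i.d.\ with mean zero, that the coefficients are
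adapted, that $w_0$ and $v_0$ have moments of order $m_0$, and that (iv) holds
with an exponent $\ell_0\in[0,m_0-1)$ in place of $m-1$. Their theorem follows on
taking $m=\ell_0+1$.

\subsection{Limiting distribution and consistency}

Let $\bar z_t^*=z_t^*-n^{-1}\sum_{i=1}^nz_i^*$, and
\[
\mathbf A_n=\sum_{t=1}^n\bar z_t^*\bar z_t^{*\top},\qquad
\mathbf B_n=\sum_{t=1}^n\Bigl(\sum_{i=1}^t\bar z_i^*\Bigr)
\Bigl(\sum_{i=1}^t\bar z_i^*\Bigr)^\top .
\]
Let $\kappa_{n,1}\le\dots\le\kappa_{n,p+1}$ be the roots of
$\det(\kappa\mathbf B_n-\mathbf A_n)=0$. DJ's statistic for the hypothesis of
$q_0\le p$ common trends is $\Lambda_{n,q_0}=n^2\sum_{i=1}^{q_0+1}\kappa_{n,i}$.

For a $q$-dimensional standard Brownian motion $W$, put
$W^*=([W_1]_+,[W_1]_-,W_2,\dots,W_q)^\top$, $\bar W^*=W^*-\int_0^1W^*(s)\dd s$ and
$\bar V^*(\lambda)=\int_0^\lambda\bar W^*(s)\dd s$, and define
\[
\mathcal S_W=\int_0^1\bar W^*(s)\bar W^*(s)^\top\dd s,\qquad
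\mathcal S_V=\int_0^1\bar V^*(s)\bar V^*(s)^\top\dd s.
\]

\begin{thm}\label{thm:test}
Let DGP, CVAR, CO(ii) and DET hold. There are a $q$-dimensional standard Brownian
motion $W$ and constants $\omega^\pm>0$ and $\mathcal W_0\in\R$ such that
\begin{equation}\label{eq:YW}
n^{-1/2}y_{\nl}\wkc Y(\lambda)=\omega^+[\mathcal W_0+W_1(\lambda)]_+
+\omega^-[\mathcal W_0+W_1(\lambda)]_- .
\end{equation}
If $y_0=o_p(n^{1/2})$, then $\mathcal W_0=0$ and, jointly with \eqref{eq:fclt}
and \eqref{eq:YW}:
\begin{enumerate}
\item $\Lambda_{n,q}\wkc\Lambda_q:=\operatorname{tr}(\mathcal S_W\mathcal S_V^{-1})$;
\item for $q_0<q$, $\Lambda_{n,q_0}$ has a weak limit that is a.s.\ no larger
than $\Lambda_q$;
\item for $q_0>q$, $\Lambda_{n,q_0}\inprob\infty$.
\end{enumerate}
\end{thm}

\subsection{Extensions}

The CKSVAR enters the proof of Theorem~\ref{thm:lln} only through the convergence
in \eqref{eq:fclt} and the properties \eqref{eq:null}. The theorem therefore
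holds for any array $z_t^d$, with first entry $y_t$, that converges weakly to a
process with those properties. The normalisation $n^{-1/2}$ may be replaced by
any other positive sequence, with the corresponding change in \eqref{eq:lln2}.

\section{Conclusion}\label{sec:conc}

The LLN of Duffy and Jiao (2026) follows from the contraction of the recursion,
the ergodic theorem, and the fact that the limiting trend spends no time at the
threshold. Independence of the innovations $v_t$, adaptedness of the coefficients
and the additional moments assumed in the original statement can all be dropped.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berger, M.\,A., and Y.~Wang (1992): ``Bounded semigroups of matrices,''
\emph{Linear Algebra and its Applications}, 166, 21--27.
\item Breitung, J. (2002): ``Nonparametric tests for unit roots and
cointegration,'' \emph{Journal of Econometrics}, 108, 343--363.
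\item Caner, M., and B.\,E.~Hansen (2001): ``Threshold autoregression with a unit
root,'' \emph{Econometrica}, 69, 1555--1596.
\item Duffy, J.\,A., and X.~Jiao (2026): ``Inference on common trends in a
cointegrated nonlinear SVAR,'' \emph{Oxford Bulletin of Economics and
Statistics}, 88, 658--676. Numbering follows arXiv:2507.22869 (April 2026).
\item Duffy, J.\,A., S.~Mavroeidis, and S.~Wycherley (2025): ``Cointegration with
occasionally binding constraints,'' \emph{Journal of Econometrics};
arXiv:2211.09604. Theorem numbers are as cited by Duffy and Jiao (2026).
\item Hansen, B.\,E. (1992): ``Convergence to stochastic integrals for dependent
heterogeneous processes,'' \emph{Econometric Theory}, 8, 489--500.
\item Johansen, S. (1995): \emph{Likelihood-Based Inference in Cointegrated
Vector Autoregressive Models}, Oxford University Press.
\item Mavroeidis, S. (2021): ``Identification at the zero lower bound,''
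\emph{Econometrica}, 89, 2855--2885.
\item Rota, G.-C., and G.~Strang (1960): ``A note on the joint spectral radius,''
\emph{Indagationes Mathematicae}, 22, 379--381.
\item van der Vaart, A.\,W. (1998): \emph{Asymptotic Statistics}, Cambridge
University Press.
\item Wang, Q. (2026): ``Limit theorems for a class of martingale arrays with
applications in nonlinear cointegrating regression,'' arXiv:2608.10322.
\end{list}

\appendix

\section{Auxiliary lemmas}

Besides Birkhoff's ergodic theorem, we use two standard facts (van der Vaart,
1998, Thms.~18.10 and 18.11). A sequence with a nonrandom limit in probability
converges jointly with any weakly convergent sequence. Weak convergence is
preserved by any map that is a.s.\ continuous at the limit (the continuous
mapping theorem, CMT).

Only the first of the following lemmas is needed for Theorem~\ref{thm:lln}.

\begin{lem}\label{lem:erg}
Let $X_n(\lambda)=X_{n,\nl}\wkc X(\lambda)$, where $X$ has continuous paths in
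$\R^d$. Let $f:\R^d\to\R$ be Borel, bounded on bounded sets, and such that a.s.\
$f$ is continuous at $X(s)$ for almost every $s$. If $\{\eta_t\}$ is stationary
and ergodic with $\E|\eta_0|<\infty$, then
\[
\frac1n\sum_{t=1}^{\nl}\eta_tf(X_{n,t})\wkc(\E\eta_0)\int_0^\lambda f[X(s)]\dd s .
\]
This holds jointly for finitely many pairs $(f,\{\eta_t\})$, and jointly with any
sequence that converges jointly with $X_n$.
\end{lem}

The other two are stated under DGP, CVAR, CO(ii) and DET. Write
$\bar\xi_t=\beta^{*\top}\bar z_t^*$ and $Z^*=S(Y)Z$.

\begin{lem}\label{lem:xi}
If $r\ge1$, there is an a.s.\ positive definite random matrix $\Omega$ such that,
jointly with \eqref{eq:fclt},
\[
\frac1n\sum_{t=1}^{\nl}\bar\xi_t\wkc0,\qquad
\frac1{n^{3/2}}\sum_{t=1}^n\bar\xi_t\bar z_t^{*\top}\inprob0,\qquad
\frac1n\sum_{t=1}^n\bar\xi_t\bar\xi_t^\top\wkc\Omega .
\]
\end{lem}

\begin{lem}\label{lem:std}
$Y$ has the representation in \eqref{eq:YW}, with $W$ a linear function of $U$,
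and $\mathcal S_W$ and $\mathcal S_V$ are a.s.\ positive definite. If
$\mathcal Y_0=0$, then $\mathcal W_0=0$ and there is a nonrandom
$T\in\R^{(q+1)\times(p+1)}$ such that $TZ^*-W^*$ is constant and
$[T^\top,\beta^*]$ is nonsingular.
\end{lem}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:lln}}\label{app:lln}

Take $|\cdot|$ and $\gamma$ as in \eqref{eq:norm}. The series \eqref{eq:wpm}
converge a.s.\ and in $L^m$, and $w_t^\pm=c^\pm+A^\pm w_{t-1}^\pm+B^\pm v_t$. The
sequences $g(w_t^\pm)$ and
\[
M_t=1+\|v_t\|+\|w_t^+\|+\|w_t^-\|+\|w_{t-1}^+\|+\|w_{t-1}^-\|
\]
are time-invariant functions of $(v_t,v_{t-1},\dots)$, so they are stationary and
ergodic. We have $\E M_0^m<\infty$, and $\E\|g(w_0^\pm)\|<\infty$ because (iv)
gives $\|g(w)\|\le C(1+\|w\|^m)$. For a nonnegative sequence $\{a_t\}$, write
$\avg{a}=(n^{-1}\sum_{t=1}^na_t^m)^{1/m}$.

\paragraph{(a) Sign changes are negligible.}
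Let $\chi_t=\one\{y_{t-1}y_t\le0\}$, $X_{n,t}=y_{t-1}y_t/n$ for $t\ge1$, and
$X_{n,0}=y_0^2/n$. Since $Y$ is continuous, the CMT gives
$n^{-1/2}\max_{1\le t\le n}|\Delta y_t|\inprob0$, and hence
$X_{n,\nl}\wkc Y(\lambda)^2$. By \eqref{eq:null}, Lemma~\ref{lem:erg} applies
with $f(x)=\one\{x\le0\}$ and $\eta_t=M_t^m$, and yields
\begin{equation}\label{eq:changes}
\avg{M\chi}^m=\frac1n\sum_{t=1}^nM_t^m\chi_t
\wkc(\E M_0^m)\int_0^1\one\{Y(s)=0\}\dd s=0 .
\end{equation}

\paragraph{(b) Replacing $w_t$ by $w_t^\circ$.}
Recall that $w_t^\circ=w_t^+\one^+(y_t)+w_t^-\one^-(y_t)$. By \eqref{eq:w},
\[
w_t-w_t^\circ=A_t(w_{t-1}-w_{t-1}^\circ)+(c_t+A_tw_{t-1}^\circ+B_tv_t-w_t^\circ).
\]
The last bracket has norm at most $CM_t$ by (i), and it vanishes when $\chi_t=0$
by (ii). Thus $d_t=|w_t-w_t^\circ|$ satisfies
$d_t\le\gamma d_{t-1}+CM_t\chi_t$. By Minkowski's inequality,
\[
\avg{d}\le\gamma\bigl(\avg{d}+n^{-1/m}d_0\bigr)+C\avg{M\chi}.
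\]
Since $\gamma<1$ and $d_0=O_p(1)$, \eqref{eq:changes} gives $\avg{d}\inprob0$.
By (iv) and the equivalence of norms,
$\|g(w_t)-g(w_t^\circ)\|\le C(M_t+d_t)^{m-1}d_t$. H\"older's inequality then gives
\begin{equation}\label{eq:approx}
\frac1n\sum_{t=1}^n\|g(w_t)-g(w_t^\circ)\|
\le C\bigl(\avg{M}+\avg{d}\bigr)^{m-1}\avg{d}\inprob0,
\end{equation}
as $\avg{M}=O_p(1)$.

\paragraph{(c) Passage to the limit.}
By \eqref{eq:approx} and $\sup_\lambda\|Z_n(\lambda)\|=O_p(1)$, we may replace
$g(w_t)\one^\pm(y_t)$ in \eqref{eq:lln1} and \eqref{eq:lln2} by
$g(w_t^\circ)\one^\pm(y_t)=g(w_t^\pm)\one^\pm(y_t)$, with an error that is
$o_p(1)$ uniformly in $\lambda$. Now apply Lemma~\ref{lem:erg} with $X_n=Z_n$,
with $\eta_t$ ranging over the entries of $g(w_t^\pm)$, and with $f(z)$ ranging
over $\one^\pm(e_1^\top z)$ and the entries of $z\one^\pm(e_1^\top z)$. These
functions are continuous wherever $e_1^\top z\ne0$, so the hypothesis of the
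lemma holds by \eqref{eq:null}.\qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

Lemma~\ref{lem:std} and \eqref{eq:fclt} give \eqref{eq:YW}. Suppose that
$\mathcal Y_0=0$, take $T$ from that lemma, and put
\[
\psi_{n,t}=\begin{bmatrix}n^{-1/2}T\\\beta^{*\top}\end{bmatrix}\bar z_t^*
=\begin{bmatrix}n^{-1/2}T\bar z_t^*\\\bar\xi_t\end{bmatrix},
\]
omitting the second block if $r=0$. This transformation is nonsingular, so it
does not alter the roots $\kappa_{n,i}$. The map $z\mapsto S(e_1^\top z)z$ is
Lipschitz and positively homogeneous, so $n^{-1/2}z^*_{\nl}\wkc Z^*(\lambda)$, and
hence $n^{-1/2}T\bar z^*_{\nl}\wkc\bar W^*(\lambda)$. By Lemma~\ref{lem:xi} and
the CMT, jointly with \eqref{eq:fclt},
\begin{align*}
\mathbb A_n&:=\frac1n\sum_{t=1}^n\psi_{n,t}\psi_{n,t}^\top
\wkc\begin{bmatrix}\mathcal S_W&0\\0&\Omega\end{bmatrix},\\
\mathbb B_n&:=\frac1{n^3}\sum_{t=1}^n\Bigl(\sum_{i=1}^t\psi_{n,i}\Bigr)
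\Bigl(\sum_{i=1}^t\psi_{n,i}\Bigr)^\top
\wkc\begin{bmatrix}\mathcal S_V&0\\0&0\end{bmatrix}.
\end{align*}
With probability approaching one, $\mathbb A_n$ is positive definite. Then so is
$\mathbb B_n$, since the $\psi_{n,t}$ and their partial sums have the same span.
On this event the numbers $(n^2\kappa_{n,i})^{-1}$ are the eigenvalues of
$\mathbb A_n^{-1/2}\mathbb B_n\mathbb A_n^{-1/2}$, in decreasing order. By the
CMT they converge jointly to the $q+1$ positive eigenvalues of
$\mathcal S_W^{-1/2}\mathcal S_V\mathcal S_W^{-1/2}$, followed by $r$ zeros.
Therefore $(n^2\kappa_{n,i})_{i\le q+1}$ converges to the eigenvalues of
$\mathcal S_W\mathcal S_V^{-1}$ in increasing order, while
$n^2\kappa_{n,i}\inprob\infty$ for $i>q+1$. Summing over $i\le q_0+1$ gives
(i)--(iii).\qed

\section{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Since $\eta_t=(1+[\eta_t]_+)-(1-[\eta_t]_-)$ and the convergence will be joint,
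we may assume that $\eta_t\ge1$. Put $\mu=\E\eta_0$. By the ergodic theorem,
$F_n(\lambda):=n^{-1}\sum_{t=1}^{\nl}\eta_t\to F(\lambda):=\mu\lambda$ a.s., and
monotonicity makes the convergence uniform. As $F$ is nonrandom,
$(X_n,F_n)\wkc(X,F)$, and the same is true with finitely many such $F_n$, or with
further jointly convergent sequences appended. The sum in the lemma is
$\Psi(X_n,F_n)$, where
\[
\Psi(x,G)(\lambda)=\int_{(0,\lambda]}f[x(s)]\dd G(s)
\]
for cadlag $x$ and nondecreasing cadlag $G$ with $G(0)=0$. By the CMT, it is
enough to show that $\Psi$ is continuous at $(x,F)$ whenever $x$ is continuous
and $f$ is continuous at $x(s)$ for almost every $s$.

Let $(x_j,G_j)\to(x,F)$ uniformly, and put $\tau_j(u)=\inf\{s:G_j(s)\ge u\}$.
Define $\varphi_j(u)=f[x_j(\tau_j(u))]$ on $(0,G_j(1)]$ and
$\varphi(u)=f[x(u/\mu)]$ on $(0,\mu]$, both being zero elsewhere. Because
$\tau_j(u)\le\lambda$ if and only if $u\le G_j(\lambda)$,
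\[
\Psi(x_j,G_j)(\lambda)=\int_0^{G_j(\lambda)}\varphi_j(u)\dd u,\qquad
\Psi(x,F)(\lambda)=\int_0^{F(\lambda)}\varphi(u)\dd u .
\]
For $u\in(0,\mu)$ we have $\tau_j(u)\to u/\mu$, and so
$x_j(\tau_j(u))\to x(u/\mu)$. Hence $\varphi_j\to\varphi$ almost everywhere.
These functions are uniformly bounded and vanish outside a common bounded
interval. By dominated convergence,
\[
\sup_\lambda|\Psi(x_j,G_j)-\Psi(x,F)|
\le\int|\varphi_j-\varphi|\dd u+\sup|\varphi|\cdot\sup|G_j-F|\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
By DET, $c=-\alpha\mu_\xi$ for some $\mu_\xi\in\R^r$. Multiplying \eqref{eq:vecm}
by $Q$ gives
\[
\Delta\tilde z_t=\tilde\alpha(\xi_{t-1}-\mu_\xi)
+\sum_{i=1}^{k-1}\tilde\Gamma_i\Delta\tilde z_{t-i}^*+Qu_t .
\]
Let $\delta_t=\Delta[\tilde y_t]_+/\Delta\tilde y_t\in[0,1]$, or
$\delta_t=\one^+(y_t)$ if $\Delta\tilde y_t=0$, and put
$S_t=\delta_tS^++(1-\delta_t)S^-$. Then $\Delta\tilde z_t^*=S_t\Delta\tilde z_t$
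and $\Delta\xi_t=\tilde\beta^{*\top}S_t\Delta\tilde z_t$. By \eqref{eq:AB}, the
vector $w_t=(\xi_t-\mu_\xi,\Delta\tilde z_t^*,\dots,\Delta\tilde z_{t-k+2}^*)$
satisfies
\begin{equation}\label{eq:state}
w_t=A(S_t)w_{t-1}+B(S_t)u_t .
\end{equation}
The matrix $A(S_t)$ is a convex combination of $A(S^\pm)$, and \eqref{eq:norm}
passes to convex combinations. Also $S_t=S^+$ if $y_{t-1},y_t>0$, and $S_t=S^-$
if $y_{t-1},y_t<0$, while $w_0=O_p(1)$ by CO(ii). So Theorem~\ref{thm:lln}
applies with $m=2$, $c_t=0$ and $g(w)=(w,w\otimes w)$.

Here $\E w_0^\pm=0$, and $z_t^*=S^+z_t\one^+(y_t)+S^-z_t\one^-(y_t)$. Adding over
the two signs gives
\begin{gather*}
\frac1n\sum_{t=1}^{\nl}(\xi_t-\mu_\xi)\wkc0,\qquad
\frac1{n^{3/2}}\sum_{t=1}^n(\xi_t-\mu_\xi)z_t^{*\top}\inprob0,\\
\frac1n\sum_{t=1}^n(\xi_t-\mu_\xi)(\xi_t-\mu_\xi)^\top\wkc
\Omega:=\sum_\pm\Sigma^\pm\int_0^1\one^\pm[Y(s)]\dd s,
\end{gather*}
where $\Sigma^\pm$ is the variance of the first block of $w_0^\pm$. The first
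limit shows that the sample mean of $\xi_t$ is $\mu_\xi+o_p(1)$, and
$n^{-3/2}\sum_{t=1}^nz_t^*=O_p(1)$. Demeaning therefore leaves all three limits
unchanged.

The first block of $w_0^\pm$ is $\tilde\beta^{*\top}S^\pm Qu_0$ plus a term
independent of $u_0$. The last $p-1$ columns of $\tilde\beta^{*\top}S^\pm$ form
$\beta_x^\top\Phi_{xx}^{-1}$, which has rank $r$. Hence $\Sigma^\pm$ are positive
definite, and so is their convex combination $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:std}]
Put $\omega^+=(\vartheta^\top\Sigma_u\vartheta)^{1/2}$ and $\omega^-=h\omega^+$.
The vector $\vartheta$ lies in the column space of $\alpha_\perp$. By
Gram--Schmidt, we may choose $\alpha_\perp$ to have first column
$\vartheta/\omega^+$ and to satisfy $\alpha_\perp^\top\Sigma_u\alpha_\perp=I_q$.
Then $W=\alpha_\perp^\top U$ is a standard Brownian motion, and \eqref{eq:Y} is
the representation in \eqref{eq:YW}, with
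$\mathcal W_0=\vartheta^\top U_0(0)/\omega^+$.

We claim that the functions $1,[W_1]_+,[W_1]_-,W_2,\dots,W_q$ are a.s.\ linearly
independent on $[0,1]$. The first three are, because $W_1$ starts at zero and
a.s.\ takes both signs. For $j\ge2$, evaluate $W_j$ at $j+2$ fixed, distinct,
positive times. The resulting vector has a density and is independent of
$W_1,\dots,W_{j-1}$. So it a.s.\ lies outside the span of the $j+1$ preceding
functions evaluated at those times, which proves the claim. If
$a^\top\mathcal S_Va=0$, then $a^\top\bar V^*\equiv0$, and differentiation gives
$a^\top\bar W^*\equiv0$. The latter also follows from $a^\top\mathcal S_Wa=0$. In
either case $a^\top W^*$ is constant, so $a=0$ by the claim.

Now let $\mathcal Y_0=0$. Then $Y(0)=0$, so $\mathcal W_0=0$. From
\eqref{eq:fclt} and the definitions of $H^\pm$ and $K^\pm$,
\[
\alpha_\perp^\top\Gamma Z^*=\alpha_\perp^\top U_0=\alpha_\perp^\top U_0(0)+W,
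\qquad\beta^{*\top}Z^*=0 .
\]
Let the rows of $T$ be $e_1^\top/\omega^+$, $e_2^\top/\omega^-$ and the last
$q-1$ rows of $\alpha_\perp^\top\Gamma$. By \eqref{eq:YW} and the first identity
above, $TZ^*-W^*$ is constant. Finally, suppose that
$a^\top T+b^\top\beta^{*\top}=0$. Multiplying by $Z^*$ shows that $a^\top W^*$ is
constant, so $a=0$ by the claim. Then $b=0$, since $\beta^*$ has full column
rank. Thus the square matrix $[T^\top,\beta^*]$ is nonsingular.
\end{proof}

\end{document}
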